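# An Elementary Proof of an Error Exponent Bound for Distributed Testing of Nonnegative Gaussian Correlations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two parties hold the two coordinates of i.i.d. standard normal pairs whose correlation is one of two known nonnegative values. The first sends a message of entropy at most R bits per sample, and the second decides between the two values. Hadar, Liu, Polyanskiy and Shayevitz used optimal transport to bound the Stein exponent of this problem from above. We give a short, self-contained proof of their bound, with the same constant and hypotheses. Besides basic properties of information measures, it needs only Jensen's inequality and one differentiation along the heat flow. No transportation, hypercontractive or logarithmic Sobolev inequality is used, and there is no tensorization step.**

## I. Introduction

Consider a test between two values $\rho_0,\rho_1$ of the correlation of a Gaussian pair $(X,Y)$, in which the decision maker sees the $Y$-samples but only a rate-$R$ description of the $X$-samples. This note concerns how fast the type-II error can decay when the type-I error is kept small.

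Ahlswede and Csiszár [1] found the optimal exponent for testing against independence, and Rahman and Wagner [2] obtained converse bounds for more general hypotheses by supplying side information. Hadar, Liu, Polyanskiy and Shayevitz [3] then proved a bound, linear in $R$, for every pair of nonnegative Gaussian correlations. Sahasranand and Tyagi [4] found the sharp cost of one-way communication when one correlation is zero and samples are unlimited, and Kochman and Wang [5] studied general correlations in that regime. More recently, Wen and Gohari [6] strengthened [2] using an auxiliary receiver. For finite alphabets, Wu and Watanabe [7], and concurrent work cited there, determined the exponent when the null hypothesis is a product distribution.

Our contribution is a simpler proof of the bound of [3]. As in [2], [3], conditioning on a common Gaussian component makes one of the two correlations zero. If the alternative has zero correlation, we split $X$ into independent pieces and apply the chain rule. If the null has zero correlation, we must bound the expected logarithmic loss $\varphi(t)$ of a predictor of the message that assumes correlation $\sqrt t$ when the true correlation is zero. We show that $(1-t)\varphi(t)$ is nonincreasing. The only property of the encoder that this uses is that the probability of sending a given message is at most one.

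We now fix the model, which is that of [3]. Call $\mathbf X,\mathbf Y\in\mathbb R^n$ *$\rho$-correlated* if the pairs $(X_i,Y_i)$ are i.i.d. and jointly normal, with standard marginals and correlation $\rho$. Alice holds $\mathbf X$ and Bob holds $\mathbf Y$. An *encoding* of $\mathbf X$ is a discrete random variable $W$, with $W-\mathbf X-\mathbf Y$, drawn from a kernel

$$f_w(x)=\Pr(W=w\mid \mathbf X=x) \tag{1}$$

that does not depend on $\rho$. It has *rate $R$* if $H(W)\le nR$. From $(W,\mathbf Y)$, Bob forms a possibly randomized decision $U\in\{0,1\}$. Write $P$ for laws under $\rho_0$ and $Q$ for laws under $\rho_1$. Let $\gamma^*(n,R,\epsilon)$ be the infimum of $Q_U(0)$ over rate-$R$ encodings and decisions with $P_U(1)\le\epsilon$. The *Stein exponent* is

$$s(R)=\inf_{\epsilon>0}\limsup_{n\to\infty}-\frac1n\log\gamma^*(n,R,\epsilon). \tag{2}$$

Information measures and $\log$ are in base 2, and $\ln$ is the natural logarithm.

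For $\rho_0>\rho_1\ge0$, the bound of [3] already follows from the sharper one in [2], so the difficulty lies in the case $\rho_0<\rho_1$. The literature offers two routes to that case. The proof in [3] bounds a divergence by a Wasserstein distance, controls this distance along the Ornstein–Uhlenbeck process, and invokes Talagrand's inequality [8]. Shifting the correlations first would shorten that proof, but it would still rest on Talagrand's inequality.

The other route combines the shift with reverse hypercontractivity, the tool used in [4] when one correlation is zero. The relevant case of Borell's inequality [9] says that for $\delta$-correlated vectors, $0\le\delta<1$, and measurable $f\ge0$,

$$\mathbb E\ln\mathbb E[f(\mathbf X)\mid\mathbf Y]\ \ge\ \frac1{1-\delta^2}\ln\mathbb E\big[f(\mathbf X)^{1-\delta^2}\big]. \tag{3}$$

Each route leaves its main step to a sharp dimension-free inequality, which is usually proved by tensorizing a one-dimensional result or through the logarithmic Sobolev inequality. Our proof assumes neither inequality. It treats only functions with values in $[0,1]$, for which a few lines of calculus in $\mathbb R^n$ suffice.

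## II. Main Result

We prove the following statement, which is Theorem 1 of [3].

**Theorem 1.** *Let $\rho_0,\rho_1\in[0,1]$ and $R\ge0$. Then*

$$s(R)\le\frac{R}{\left(\dfrac{1-\min\{\rho_0,\rho_1\}}{\rho_1-\rho_0}\right)^2-1}. \tag{4}$$

If $\rho_0=\rho_1$ or $R=0$, the right side is read as $0$. In these cases $(W,\mathbf Y)$ has the same law under both hypotheses, so $s(R)=0$. Otherwise, if one correlation equals $1$, the right side is $+\infty$. It remains to treat distinct $\rho_0,\rho_1\in[0,1)$, which we do in Section III.

The binary consequence noted in [3] follows as it does there. The signs of a standard normal pair with correlation $\sin(\pi\rho/2)$ are uniform on $\{-1,1\}$ and have correlation $\rho$. Hence every scheme for binary samples gives a scheme for Gaussian samples with the same rate and error probabilities.

**Corollary 2.** *For uniform $\{-1,1\}$-valued $X,Y$ with correlations $\rho_0,\rho_1\in[0,1]$, the Stein exponent obeys (4) with $\sin(\pi\rho_i/2)$ in place of $\rho_i$, $i=0,1$.*

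## III. Proof of Main Result

The theorem reduces to a divergence bound in which one of the correlations is zero.

**Lemma 3.** *Suppose that $\{\rho_0,\rho_1\}=\{0,\delta\}$ with $0<\delta<1$. Then every encoding $W$ of finite entropy satisfies*

$$D(P_{W\mathbf Y}\|Q_{W\mathbf Y})\le\frac{H(W)}{\delta^{-2}-1}. \tag{5}$$

All the analysis needed for Lemma 3 is in the next estimate. Below, $\mathbf G$ denotes a standard normal vector in $\mathbb R^n$.

**Lemma 4.** *Let $\mathbf X,\mathbf Y$ be $\delta$-correlated with $0<\delta<1$, and let $f:\mathbb R^n\to[0,1]$ be measurable. Then*

$$\mathbb E\ln\frac1{\mathbb E[f(\mathbf X)\mid\mathbf Y]}\le\frac1{1-\delta^2}\ln\frac1{\mathbb Ef(\mathbf X)}. \tag{6}$$

*Proof.* We may assume that $f\ge\eta>0$. The general case follows by applying the result to $\max\{f,\eta\}$ and using monotone convergence as $\eta\downarrow0$. For $0\le t<1$, put

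$$u(t,x)=\mathbb Ef(x+\sqrt{1-t}\,\mathbf G),\qquad v=-\ln u,\qquad \varphi(t)=\mathbb E\,v(t,\sqrt t\,\mathbf G). \tag{7}$$

Since $\mathbb Ef(\mathbf X)=u(0,0)$ and $\mathbb E[f(\mathbf X)\mid\mathbf Y]=u(\delta^2,\delta\mathbf Y)$, the claim reads $(1-\delta^2)\varphi(\delta^2)\le\varphi(0)$.

The function $u$ is the convolution of $f$ with a Gaussian density. Differentiating that density gives

$$\partial_tu=-\tfrac12\Delta u,\qquad \sqrt{1-t}\,\nabla u=\mathbb E\big[\mathbf G\,f(x+\sqrt{1-t}\,\mathbf G)\big]. \tag{8}$$

Because $\eta\le f\le1$, the function $v$ and each of its derivatives are bounded on $[0,\delta^2]\times\mathbb R^n$. Thus $\varphi$ is continuous on $[0,\delta^2]$, and the differentiation and integration by parts below are justified.

Fix $(t,x)$ and let $F=f(x+\sqrt{1-t}\,\mathbf G)/u(t,x)$. Then $\mathbb EF=1$, and $f\le1$ gives $0\le F\le e^{v}$. Let $m=\mathbb E[F\mathbf G]$. Jensen's inequality for the probability measure with density $F$ yields

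$$e^{\|m\|^2}\le\mathbb E\big[Fe^{\langle m,\mathbf G\rangle}\big]\le e^{v}\,\mathbb Ee^{\langle m,\mathbf G\rangle}=e^{v+\|m\|^2/2}. \tag{9}$$

By (8), $m=-\sqrt{1-t}\,\nabla v$, so at every point

$$\tfrac12\|\nabla v\|^2\le\frac{v}{1-t}. \tag{10}$$

The first identity in (8) gives $\partial_tv+\frac12\Delta v=\frac12\|\nabla v\|^2$. For $0<t<\delta^2$, Gaussian integration by parts and (10) therefore give

$$\varphi'(t)=\mathbb E\Big[\partial_tv+\frac{\langle\mathbf G,\nabla v\rangle}{2\sqrt t}\Big]=\mathbb E\big[\partial_tv+\tfrac12\Delta v\big]=\tfrac12\mathbb E\|\nabla v\|^2\le\frac{\varphi(t)}{1-t}, \tag{11}$$

where the derivatives of $v$ are evaluated at $(t,\sqrt t\,\mathbf G)$. Hence $(1-t)\varphi(t)$ is nonincreasing on $[0,\delta^2]$. $\square$

*Remark 5.* The statement of Lemma 4 is known. It follows from (3) because $f^{1-\delta^2}\ge f$, and Liu, van Handel and Verdú [10] use estimates of this kind to prove converses. Inequality (10) is the Euclidean case of Hamilton's gradient estimate [11], also known as the Gaussian level-1 inequality, and (9) is its standard subgaussian proof. The identity in (11) is the usual heat-flow interpolation [12]. The idea of integrating a level-1 inequality along a flow, in place of hypercontractivity, appears in work of Eldan and Gross [13] on the Boolean cube, with a Gaussian precursor in [14]. What we observe is that, applied to $-\ln u$, this idea gives exactly the constant in (4).

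*Proof of Lemma 3.* The marginal laws of $W$ and of $\mathbf Y$ are the same under both hypotheses.

Suppose first that $\rho_0=0$ and $\rho_1=\delta$. Let $p_w=\mathbb Ef_w(\mathbf X)$, with $f_w$ as in (1). Given $\mathbf Y$, the message $w$ has probability $p_w$ under $P$ and $\mathbb E_Q[f_w(\mathbf X)\mid\mathbf Y]$ under $Q$. Applying Lemma 4 to each $f_w$ with $p_w>0$, we get

$$D(P_{W\mathbf Y}\|Q_{W\mathbf Y})=\sum_wp_w\,\mathbb E\log\frac{p_w}{\mathbb E_Q[f_w(\mathbf X)\mid\mathbf Y]}\le\Big(\frac1{1-\delta^2}-1\Big)H(W), \tag{12}$$

which is (5).

Suppose next that $\rho_0=\delta$ and $\rho_1=0$. The divergence is now $I(W;\mathbf Y)$, computed under $P$. Let $k=\lfloor\delta^{-2}\rfloor$, take independent standard normal vectors $\mathbf Y_1,\dots,\mathbf Y_k,\mathbf G$, and apply the encoder to

$$\mathbf X=\delta(\mathbf Y_1+\dots+\mathbf Y_k)+\sqrt{1-k\delta^2}\,\mathbf G. \tag{13}$$

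Each pair $(\mathbf X,\mathbf Y_j)$ is $\delta$-correlated, so each $(W,\mathbf Y_j)$ has law $P_{W\mathbf Y}$. By the chain rule and the independence of the $\mathbf Y_j$,

$$H(W)\ge I(W;\mathbf Y_1,\dots,\mathbf Y_k)=\sum_{j=1}^kI(W,\mathbf Y_1,\dots,\mathbf Y_{j-1};\mathbf Y_j)\ge k\,I(W;\mathbf Y). \tag{14}$$

Since $k>\delta^{-2}-1$, this proves (5). $\square$

It remains to apply the correlation shift of [2], [3].

*Proof of Theorem 1.* Let $\rho_0,\rho_1\in[0,1)$ be distinct, and set

$$a=\min\{\rho_0,\rho_1\},\qquad\delta=\frac{|\rho_1-\rho_0|}{1-a}\in(0,1). \tag{15}$$

Under hypothesis $i$, let $\mathbf X',\mathbf Y'$ be $\frac{\rho_i-a}{1-a}$-correlated, and let $\mathbf Z$ be a standard normal vector independent of them. The vectors

$$\mathbf X=\sqrt a\,\mathbf Z+\sqrt{1-a}\,\mathbf X',\qquad\mathbf Y=\sqrt a\,\mathbf Z+\sqrt{1-a}\,\mathbf Y' \tag{16}$$

are $\rho_i$-correlated, so we may take them to be the observations.

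Fix a rate-$R$ encoding $W$ and a decision $U$ with $P_U(1)\le\epsilon<1$. Given $\mathbf Z=z$, the message is an encoding of $\mathbf X'$, with kernel $x'\mapsto f_w(\sqrt a\,z+\sqrt{1-a}\,x')$. Its entropy is finite for almost every $z$, because $H(W\mid\mathbf Z)\le H(W)\le nR$. The two possible correlations of $\mathbf X',\mathbf Y'$ are $0$ and $\delta$, so Lemma 3 applies conditionally on $\mathbf Z$.

Neither the law of $\mathbf Z$ nor the kernel from $(W,\mathbf Y',\mathbf Z)$ to $U$ depends on the hypothesis. Data processing thus gives

$$D(P_U\|Q_U)\le\mathbb E\,D(P_{W\mathbf Y'|\mathbf Z}\|Q_{W\mathbf Y'|\mathbf Z})\le\frac{H(W\mid\mathbf Z)}{\delta^{-2}-1}\le\frac{nR}{\delta^{-2}-1}. \tag{17}$$

As $U$ has entropy at most one bit, we also have

$$D(P_U\|Q_U)\ge(1-\epsilon)\log\frac1{Q_U(0)}-1. \tag{18}$$

Combining (17) and (18) and optimizing over $W$ and $U$,

$$-\frac1n\log\gamma^*(n,R,\epsilon)\le\frac1{1-\epsilon}\Big(\frac R{\delta^{-2}-1}+\frac1n\Big). \tag{19}$$

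Letting $n\to\infty$ and then $\epsilon\downarrow0$ gives (4). $\square$
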